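# Recovery of k-Sparse Signals beyond the Capacity of Basis Pursuit, for Fixed k

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a nonconvex penalty needs fewer measurements than basis pursuit when each model is given its best measurement matrix. Fix the sparsity $k$ and the number $t$ of active indices known in advance, with $s=k-t\ge2$. The *capacity* of a model is the upper limit of $(\log n)/m$ over the $m\times n$ matrices with which it recovers every signal of a given class. The capacity of basis pursuit is not known for $s\ge3$. We prove nevertheless that it is strictly exceeded for every $s\ge 2$.

For each $0<p<1$, truncated $\ell_p$ minimization has larger capacity on the class of all signals. Truncated $\ell_{1-2}$ minimization has larger capacity on signals of bounded dynamic range. For local recovery this needs no further assumption. For global recovery we leave out signals whose $s$ unknown entries have nearly equal magnitudes. A similar statement holds for a general class of concave penalties. The gain is a small fixed fraction, and it comes from a new theorem on subspaces that pass near many points of a normed ball.

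For $s=2$ no restriction on the signals is needed. Basis pursuit has capacity $\log2$, local $\ell_{1-2}$ recovery has capacity exactly $\log3$, and global $\ell_{1-2}$ recovery lies strictly between the two.

**Keywords:** compressed sensing, truncated $\ell_{1-2}$ minimization, $\ell_p$ minimization, null space property, neighborly polytopes, Milman position.

**AMS subject classifications:** 94A12, 90C26, 52A23, 46B06.

## 1 Introduction

In compressed sensing a $k$-sparse vector $x\in\mathbb R^n$ is reconstructed from $y=Ax$, where $A$ has $m\ll n$ rows. The main cost of a recovery model is the number of rows that it requires.

**Relaxed models.** Basis pursuit (BP) minimizes $\|z\|_1$ subject to $Az=y$. It recovers all $k$-sparse vectors exactly when $A$ has the null space property (NSP) of order $k$ [2]. Nonconvex penalties such as $\|z\|_p^p$ and $\|z\|_1-\|z\|_2$ [3] were introduced in the hope of doing with fewer rows. For large classes of concave penalties the NSP is known to remain sufficient [5, 6]. Bi and Tang [4] found the exact, slightly weaker conditions for local and global $\ell_{1-2}$ recovery.

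**Prior support information.** Suppose that a set $T^C\subset\operatorname{supp}(x)$ of $t$ active indices is known. A penalty $R$ then gives the truncated model

$$\min_{z\in\mathbb R^n}R(z_T)\quad\text{subject to}\quad Az=Ax. \tag{1}$$

For $R=\|\cdot\|_1$ this is truncated BP [7]. Xie and Liang [1] treat $R=\|\cdot\|_1-\|\cdot\|_2$. They characterize local and global recovery, give a matrix on which truncation helps, and observe a saving in measurements on Gaussian matrices.

**The best matrix for each model.** A weaker null space condition does not by itself save measurements, since a matrix designed for BP might already be as good as any. Comparisons on the Gaussian ensemble, such as [10], leave this possibility open. To exclude it one must beat *every* BP matrix.

Optimal BP matrices correspond to neighborly centrally symmetric polytopes with the most vertices [11]. For fixed $k\ge2$ this number is exponential in $m$ [12]. The exponent is known for $k=2$ [13, 14] and, to our knowledge, for no larger $k$. The upper bound of Chartrand and Staneva [8] and the lower bound of [9] show that $\ell_p$ minimization beats every BP matrix when $p$ is small enough. We know of no such result for $p$ near $1$ or for $\ell_{1-2}$.

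**Contributions and outline.** We show how to convert any BP matrix with exponentially many columns into a better matrix for a nonconvex model. Thus the optimum for BP never has to be computed. Let $s=k-t\ge2$ be fixed.

1. *Geometry.* Given points in the unit ball of an $m$-dimensional normed space, some subspace of codimension $r$, proportional to $m$, passes within distance $\eta$ of a fraction $e^{-\varepsilon r}$ of them. Here $\varepsilon$ and $\eta$ are arbitrarily small (Theorem 2.5).
2. *Strict gain for general penalties.* Every admissible concave penalty has larger capacity than BP on each compact set of nonzero magnitudes. For global recovery the set must avoid $s$ equal magnitudes (Theorem 2.10). This covers $\ell_1-\alpha\ell_2$ for all $0<\alpha\le1$.
3. *Strict gain on all signals.* For $\ell_p$ with any $0<p<1$, both restrictions disappear (Theorem 2.14).
4. *Two unknown indices.* For $s=2$ and all signals, local $\ell_{1-2}$ recovery needs $t+\log_3n+O(\log\log n)$ rows, against $t+\log_2n+O(1)$ for BP. Global recovery differs from each by a constant factor (Theorems 3.1 and 3.2).

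Section 2 treats general $s$, Section 3 treats $s=2$, and Section 4 lists what remains open. All results concern minimizers of (1), not the convergence of an algorithm.

**Notation.** Logarithms are natural unless a base is shown. The magnitudes of the entries of $h$ are $h_1^*\ge h_2^*\ge\cdots$, and $\mathbf 1_s$ is the vector of $s$ ones. We write $w\prec u$ if $w$ is majorized by $u$ after padding with zeros. The columns of $A$ are $a_j$, and

$$\|y\|_A=\min\{\|z\|_1:Az=y\}$$

is a norm on the range of $A$, with $\|a_j\|_A\le1$. A comparison of volumes shows that a ball of radius $\rho$ in a normed space of dimension at most $m$ contains at most

$$(1+2\rho/\delta)^m \tag{2}$$

points at mutual distance at least $\delta$.

## 2 Main Results

**Definition 2.1 (Admissible penalty).** Let $R(z)$ depend only on the multiset of nonzero magnitudes of $z$. We call $R$ *admissible* if

- it is continuous, nonnegative and concave on every orthant $[0,\infty)^d$, and
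- $R(w)>R(u)$ whenever $w,u\ge0$, $w\prec u$, and $w$ is not a rearrangement of $u$.

Examples are $\|z\|_1-\alpha\|z\|_2$ with $0<\alpha\le1$, and $\sum_if(|z_i|)$ with $f\ge0$ continuous and strictly concave and $f(0)=0$. A nonnegative concave function on an orthant is nondecreasing in each coordinate, so every admissible penalty is too.

**Definition 2.2 (Recovery and capacity).** A *signal* is a vector $x$ with $T^C\subset\operatorname{supp}(x)$ and $1\le|\operatorname{supp}(x_T)|\le s$. Its *profile* is the decreasing list of nonzero magnitudes of $x_T$. A profile is *flat* if it consists of exactly $s$ equal numbers. Compactness of a set of profiles refers to the disjoint union of the sets $(0,\infty)^j$, $1\le j\le s$.

A signal is recovered *locally* if it is a strict local minimizer of (1), and *globally* if it is the unique minimizer. Given a set of profiles, let $N(m)$ be the supremum of those $n$ for which some $m\times n$ matrix recovers every signal with such a profile. The *capacity* is

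$$C=\limsup_{m\to\infty}\frac{\log N(m)}m .$$

Equivalently, if $m(n)$ is the least number of rows for length $n$, then $\liminf_n m(n)/\log n=1/C$.

**Lemma 2.3.** *The value of $N(m)$ with $t$ known indices is $t$ plus the value of $N(m-t)$ with no known index and the same $s$.*

*Proof.* If one signal is recovered, the columns indexed by $T^C$ are independent. Let $Q$ be an $(m-t)\times m$ matrix whose kernel is their span, and put $A_0=QA_T$. Then $h\mapsto h_T$ is a linear bijection from $\ker A$ onto $\ker A_0$. Hence $A$ recovers $x$ if and only if $A_0$ recovers $x_T$. Conversely, any $A_0$ arises in this way from $\operatorname{diag}(I_t,A_0)$. $\square$

Capacities therefore depend on $k$ and $t$ only through $s$, and we take $t=0$ in the proofs. For $0\le\theta<1$, we say that $A$ satisfies $\mathrm{NSP}(s,\theta)$ if

$$\|h_{I^C}\|_1\ge(1-\theta)\|h_I\|_1\qquad\text{for all }h\in\ker A,\ |I|\le s .$$

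**Remark 2.4 (The baseline).** Let $C_{\rm BP}(s)$ be the capacity of BP on all signals. A matrix with which BP recovers all signals satisfies $\mathrm{NSP}(s,0)$. We have $0<C_{\rm BP}(s)\le\log2$ [12]. For $s=2$ and $t=0$, one has $2^{m-2}<N(m)\le2^{m-1}$ [13, 14].

The success of BP depends only on the support and signs of $x$ [2, Ch. 4]. Restricting the profiles thus gives BP no advantage, provided that one profile of length $s$ remains.

### 2.1 A Subspace near Many Points

Let $B$ be the Euclidean unit ball and $P^\circ$ the polar of $P$. Let $\mathcal N(K,K')$ be the least number of translates of $K'$ that cover $K$. We use two classical theorems [16, Chs. 6 and 7].

- **(M)** (Milman.) There is an absolute constant $C_0\ge1$ such that every symmetric convex body in $\mathbb R^m$ has an invertible linear image $P$ for which $\mathcal N(P,B)$, $\mathcal N(P^\circ,B)$ and $\mathcal N(B,P^\circ)$ are at most $C_0^m$.
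- **(V)** (Szarek and Tomczak-Jaegermann.) Let $K\supset B$ be a symmetric convex body in $\mathbb R^d$ with $\operatorname{vol}K\le V^d\operatorname{vol}B$, and let $1\le\ell\le d/2$. Then $K\cap W\subset(4\pi V)^2B$ for some $\ell$-dimensional subspace $W$.

**Theorem 2.5.** *For all $\varepsilon,\eta\in(0,1)$ there are $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, and let $a_1,\dots,a_n$ lie in the unit ball of a norm on $\mathbb R^m$. Then there are an integer $r\in[cm,m/4]$, a linear subspace $H$ of dimension $m-r$, and a set $J\subset[n]$ such that*

$$|J|\ge e^{-\varepsilon r}n,\qquad \operatorname{dist}(a_j,H)\le\eta\quad(j\in J).$$

*The distance is measured in the given norm.*

*Proof.* After a linear change of coordinates, the unit ball $P$ is as in (M). Put $Q=P^\circ\cap B$. By the Brunn–Minkowski inequality, $\operatorname{vol}(B\cap(y+P^\circ))\le\operatorname{vol}Q$ for every $y$. Hence

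$$\operatorname{vol}Q\ge C_0^{-m}\operatorname{vol}B,\qquad \operatorname{vol}(P+B)\le(2C_0)^m\operatorname{vol}B. \tag{3}$$

Set

$$C_1=6C_0^2,\quad C_2=(8\pi C_0^2)^2,\quad \kappa=\frac1{4C_1^2C_2^2},\quad L=\frac{32}{\kappa\eta^2\varepsilon}.$$

*Step 1: a cheap reweighting with small covariance.* Define

$$\Lambda(\xi)=\log\Big(\frac1n\sum_je^{\langle\xi,a_j\rangle}\Big),\qquad \nu_\xi(j)=\frac1ne^{\langle\xi,a_j\rangle-\Lambda(\xi)} .$$

Under the probability $\nu_\xi$, the points have mean $\nabla\Lambda(\xi)\in P$ and covariance $\Sigma(\xi)=\nabla^2\Lambda(\xi)$. The relative entropy of $\nu_\xi$ with respect to the uniform distribution is

$$D(\xi)=\langle\xi,\nabla\Lambda(\xi)\rangle-\Lambda(\xi)\ge0 .$$

For $u\in Q$ and $\tau>0$, the function $\Lambda(\tau u)/\tau$ takes values in $[-1,1]$, and its derivative in $\tau$ is $D(\tau u)/\tau^2$. Therefore

$$\int_0^\infty\frac{D(\tau u)}{\tau^2}\,d\tau\le2. \tag{4}$$

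Choose $u$ uniformly in $Q$. Independently, choose $\tau$ with density $1/(L\tau)$ on $[e^{-L}m,m]$. By (4), $\mathbb E[D(\tau u)/\tau]\le2/L$.

For fixed $\tau$, the map $u\mapsto\nabla\Lambda(\tau u)+u$ is the gradient of a strongly convex function, so it is injective. It sends $Q$ into $P+B$. A change of variables and (3) give

$$\mathbb E\det\big(I+\tau\Sigma(\tau u)\big)\le\frac{\operatorname{vol}(P+B)}{\operatorname{vol}Q}\le(2C_0^2)^m .$$

By Markov's inequality, applied to both expectations, there are $\tau\in[e^{-L}m,m]$ and $\xi$ with

$$D(\xi)\le6\tau/L,\qquad\det(I+\tau\Sigma(\xi))\le C_1^m. \tag{5}$$

*Step 2: the subspace.* Let $F$ be spanned by the eigenvectors of $\Sigma(\xi)$ with eigenvalue at most $C_1^2/\tau$. By (5), $d=\dim F\ge m/2$.

Project onto $F$ a covering of $P^\circ$ by $C_0^m$ translates of $B$. This shows that the body $K=(P^\circ\cap F)+(B\cap F)$ has $d$-dimensional volume at most $(2C_0^2)^d$ times that of $B\cap F$. Put $\ell=\lfloor\kappa\eta^2\tau\rfloor\le m/4$, which is positive for large $m$. By (V) there is an $\ell$-dimensional $W\subset F$ with $P^\circ\cap W\subset C_2B$.

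Let $\Pi$ be the orthogonal projection onto $W$. Duality gives

$$\operatorname{dist}(y,W^\perp)=\max_{w\in P^\circ\cap W}\langle w,y\rangle\le C_2\|\Pi y\|_2 .$$

With $b=\nabla\Lambda(\xi)$, it follows that

$$\sum_j\nu_\xi(j)\operatorname{dist}(a_j-b,W^\perp)^2\le C_2^2\,\ell\,C_1^2/\tau\le\eta^2/4 .$$

Thus $J=\{j:\operatorname{dist}(a_j-b,W^\perp)\le\eta\}$ satisfies $\nu_\xi(J)\ge3/4$. Put $r=\ell-1$, and let $H$ be a subspace of dimension $m-r$ containing $W^\perp$ and $b$. Then $\operatorname{dist}(a_j,H)\le\eta$ for $j\in J$.

*Step 3: the size of $J$.* Apply the data processing inequality to the indicator of $J$. It gives

$$D(\xi)\ge\nu_\xi(J)\log(n/|J|)-\log2 .$$

By (5), $\log(n/|J|)\le8\tau/L+1$. Since $\tau\ge e^{-L}m$, for large $m$ we have $r\ge\kappa\eta^2\tau/2$ and $\varepsilon r\ge2$. The choice of $L$ gives $8\tau/L\le\varepsilon r/2$. Hence $\log(n/|J|)\le\varepsilon r$, and the theorem holds with $c=\kappa\eta^2e^{-L}/2$. $\square$

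**Remark 2.6 (Relation to [15]).** Bounding the covariance of an exponential tilt by a change of variables is an idea of Klartag [15]. At a single scale $\tau$ it would give only $\log(n/|J|)=O(r/\eta^2)$, which is too weak for our purpose. Averaging over scales through (4) makes the loss per removed dimension arbitrarily small.

### 2.2 Trading Exactness for Rows

**Lemma 2.7.** *Let $A$ satisfy $\mathrm{NSP}(s,\theta)$, and let $\theta+2\eta<1$. Let $A'$ have columns $a_j'$, $j\in J$, with $\|a_j'-a_j\|_A\le\eta$. Then $A'$ satisfies $\mathrm{NSP}(s,\theta+2\eta)$.*

*Proof.* Write $a_j'=a_j+Az_j$ with $\|z_j\|_1\le\eta$. Let $h\in\ker A'$, extended by zeros outside $J$. Then $g=h+\sum_jh_jz_j$ lies in $\ker A$, and $\|g-h\|_1\le\eta\|h\|_1$. For $|I|\le s$, the inequality for $g$ gives

$$\|h_{I^C}\|_1-(1-\theta)\|h_I\|_1\ge-\eta\|h\|_1 .$$

Thus $(1+\eta)\|h_{I^C}\|_1\ge(1-\theta-\eta)\|h_I\|_1$, which implies the claim. $\square$

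**Proposition 2.8.** *Let $\theta,\beta\in(0,1)$. There are $\gamma>0$ and $m_0$ such that the following holds. If $m\ge m_0$, $\log n\ge\beta m$, and $A\in\mathbb R^{m\times n}$ satisfies $\mathrm{NSP}(s,0)$, then some $A'\in\mathbb R^{m'\times n'}$ of rank $m'\ge3m/4$ satisfies $\mathrm{NSP}(s,\theta)$ and*

$$\frac{\log n'}{m'}\ge(1+\gamma)\frac{\log n}m. \tag{6}$$

*Proof.* For large $m$ we have $n\ge m$. Replacing redundant rows by independent ones only shrinks the kernel, so we may assume that $A$ has rank $m$.

Apply Theorem 2.5 to the columns of $A$ in the norm $\|\cdot\|_A$, with $\eta=\theta/2$ and $\varepsilon=\beta/2$. For $j\in J$ choose $a_j'\in H$ with $\|a_j'-a_j\|_A\le\eta$. In a basis of $H$, these vectors form a matrix with $m'=m-r$ rows and $n'=|J|$ columns. It satisfies $\mathrm{NSP}(s,\theta)$ by Lemma 2.7. With $\rho=(\log n)/m\ge\beta$,

$$\frac{\log n'}{m'}\ge\rho\,\frac{m-r/2}{m-r}\ge\rho\,(1+c/2).$$

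Finally, make the rank equal to $m'$ as at the start. $\square$

### 2.3 Local and Global Minimization

BP cannot use the matrix $A'$, because it tolerates no violation of the NSP. A nonconvex penalty tolerates a small one. The next lemma is a perturbed form of the majorization argument of Tran and Webster [6], where flat signals are also exceptional.

**Lemma 2.9.** *Let $R$ be admissible and let $\mathcal K$ be a compact set of profiles. There is $\theta>0$ such that every matrix satisfying $\mathrm{NSP}(s,\theta)$ recovers locally all signals with profile in $\mathcal K$. If $\mathcal K$ contains no flat profile, $\theta$ can be chosen so that recovery is global.*

*Proof.* For $u\in\mathcal K$, $0\le\theta<1/s$, and $d$ in the box $\prod_i[0,u_i]$, define

$$\Phi_u(d)=R\Big(u-d,\ (1-s\theta)\frac{\|d\|_1}s\mathbf 1_s\Big).$$

This function is concave in $d$, and $\Phi_u(0)=R(u)$. The nonzero vertices of the box are the vectors $u_J$ with $J\neq\emptyset$. For $\theta=0$ and $d=u_J$, the argument of $R$ is majorized by $u$. It is a rearrangement of $u$ only if $|J|=s$ and $u$ is flat.

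Suppose first that $\mathcal K$ has no flat profile. By admissibility, continuity and compactness, some $\theta>0$ gives $\Phi_u(u_J)>R(u)$ for all $u\in\mathcal K$ and all $J\ne\emptyset$. Concavity then yields

$$\Phi_u(d)>R(u)\qquad(d\ne0). \tag{7}$$

For general $\mathcal K$, use only the vertices with $|J|=1<s$. We obtain (7) for all nonzero $d$ with $\sum_id_i/u_i\le1$.

Now let $x$ have support $S$ and profile $u$, and let $0\ne h\in\ker A$. Put $a=\|h_S\|_1$. We distinguish two cases.

*Case 1: $a=0$.* By $\mathrm{NSP}(s,\theta)$, the vector $h$ has more than $s$ nonzero entries, and all lie outside $S$. Monotonicity gives $R(x+h)\ge\Phi_u(d)>R(x)$ for a sufficiently small $d\ne0$.

*Case 2: $a>0$.* Put $\lambda=a/s$. We claim that

$$\sum_{i\notin S}\min(|h_i|,\lambda)\ge(1-\theta)a. \tag{8}$$

Let $E=\{i\notin S:|h_i|>\lambda\}$ and $l=|E|$. The claim is clear if $l\ge s$. Otherwise let $I$ consist of $E$ and the $s-l$ indices of $S$ where $|h_i|$ is largest, or all of $S$ if it has fewer. Then $\|h_{I\cap S}\|_1\ge(s-l)\lambda$, so $\|h_{S\setminus I}\|_1\le l\lambda$ and $\|h_I\|_1\ge a$. Hence

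$$(1-\theta)a\le\|h_{I^C}\|_1\le l\lambda+\sum_{i\notin S\cup E}|h_i| ,$$

which is (8).

By (8), there is a vector $v$ with $0\le v_i\le\min(|h_i|,\lambda)$ for $i\notin S$ and with sum $(1-\theta)a$. It is majorized by the vector $(\lambda,\dots,\lambda,(1-s\theta)\lambda)$ of length $s$. Put $d_i=\min(|x_i|,|h_i|)$ for $i\in S$, so that $0<\|d\|_1\le a$. Monotonicity and majorization give

$$R(x+h)\ge R(u-d,v)\ge R\big(u-d,\lambda,\dots,\lambda,(1-s\theta)\lambda\big)\ge\Phi_u(d).$$

By (7), this exceeds $R(x)$ for all $h$ when $\mathcal K$ has no flat profile, and for all small $h$ in general. $\square$

**Theorem 2.10 (Strict gain in capacity).** *Let $s=k-t\ge2$, let $R$ be admissible, and let $\mathcal K$ be a compact set of profiles.*

- (i) *The capacity of local recovery by (1) on $\mathcal K$ is strictly larger than $C_{\rm BP}(s)$.*
- (ii) *If $\mathcal K$ contains no flat profile, the same holds for global recovery.*

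*Proof.* Take $\theta$ from Lemma 2.9 and $\beta=C_{\rm BP}(s)/2$. Choose BP matrices with $m\to\infty$ and $(\log n)/m\to C_{\rm BP}(s)$. Apply Proposition 2.8 to each. The new matrices recover the required signals, and $m'\to\infty$. By (6), the capacity is at least $(1+\gamma)C_{\rm BP}(s)$. $\square$

Let $\Delta(x)$ be the ratio of the largest to the smallest nonzero magnitude of $x_T$.

**Corollary 2.11 (Truncated $\ell_{1-2}$).** *Let $s\ge2$, $0<\alpha\le1$, $D>1$ and $R=\|\cdot\|_1-\alpha\|\cdot\|_2$. On signals with $\Delta(x)\le D$, local recovery has capacity larger than $C_{\rm BP}(s)$. So does global recovery, if we omit the signals with $|\operatorname{supp}(x_T)|=s$ and $\Delta(x)<1+1/D$.*

*Proof.* Since $R$ is homogeneous, we may scale the largest magnitude to $1$. The resulting sets of profiles are compact, and the second contains no flat profile. $\square$

**Remark 2.12 (Size of the gain).** The proof gives $\gamma\ge\exp(-O(1/(\beta\theta^2)))$, which is very small. No bound can be uniform over penalties. Indeed, let $s=2$, and suppose that $\ell_1-\alpha\ell_2$ recovers globally all signals with one profile $(u_1,u_2)$. Then

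$$\|u_1a_i-u_2a_j\|_A\ge(1-\alpha)(u_1+u_2),$$

and the triangle inequality gives $\|a_i-a_j\|_A\ge2-\alpha(u_1+u_2)/u_2$. By (2), the capacity is at most $\log2+O(\alpha)$ as $\alpha\to0$.

**Remark 2.13 (One matrix for all prior sets).** Suppose that the matrix must serve every set $T^C$ of size $t\ge1$. The capacity of truncated BP then lies between $C_{\rm BP}(k)$ and $C_{\rm BP}(s)$, and Theorem 2.10 holds with this baseline.

Indeed, every $g\in\ker A$ now satisfies $\|g_I\|_1\le\|g_{T\setminus I}\|_1$ for all $T$ and all $I\subset T$ with $|I|\le s$. Taking for $I$ the largest entry and for $T^C$ the next $t$ shows that $\|g\|_\infty\le\|g_T\|_1$ for every $T$. If $\|h-g\|_1\le\eta\|h\|_1$ and $\eta\le1/(4t)$, it follows that $\|h\|_1\le2(t+1)\|h_T\|_1$. The computations in Lemmas 2.7 and 2.9 therefore apply to $h_T$, with $2(t+1)\eta$ in place of $\eta$.

For $\ell_p$, one more perturbation removes all restrictions on the signal.

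**Theorem 2.14 (All signals).** *Let $s\ge2$ and $0<p<1$. On the class of all signals, global recovery by (1) with $R=\|\cdot\|_p^p$ has capacity strictly larger than $C_{\rm BP}(s)$.*

*Proof.* Call $h\ne0$ *bad* if $\sum_{i>s}(h_i^*)^p\le\sum_{i\le s}(h_i^*)^p$. All signals are recovered if the kernel contains no bad vector [5].

*Step 1: bad vectors are almost sparse.* Let $A$ satisfy $\mathrm{NSP}(s,\theta)$, and let $h\in\ker A$ be bad, with $\sum_{i\le s}h_i^*=1$. Put

$$\mu=\sum_{i>s}h_i^*\ge1-\theta,\qquad\mu'=\sum_{i>2s}h_i^*,\qquad Z=\sum_{i>2s}(h_i^*)^p .$$

Concavity gives $\sum_{i\le s}(h_i^*)^p\le s^{1-p}$. For $i>s$ we have $h_i^*\le1/s$, so $(h_i^*)^p\ge s^{1-p}h_i^*$. Since $h$ is bad, it follows that $\mu\le1$ and

$$Z\le s^{1-p}(1-\mu+\mu')\le s^{1-p}(\theta+\mu').$$

For $i>2s$ we have $h_i^*\le1/(s+1)$, so $Z\ge(s+1)^{1-p}\mu'$. Combining the two bounds gives $Z\le K\theta$, where $K$ depends only on $s$ and $p$. Hence $\mu'\le Z^{1/p}\le(K\theta)^{1/p}$.

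Keeping the $2s$ largest entries of $h$ and normalizing, we obtain a $2s$-sparse $g$ with

$$\|g\|_1=1,\qquad\|Ag\|_A\le(K\theta)^{1/p}. \tag{9}$$

*Step 2: a random perturbation.* Let $0<\delta<1/3$. Take $A'$ from Proposition 2.8 with $\theta=\delta$, starting from BP matrices as in Theorem 2.10.

If $A'z=a_i'-a_j'$ with $i\ne j$, apply $\mathrm{NSP}(s,\delta)$ to $e_i-e_j-z$ with $I=\{i,j\}$. This gives $\|z\|_1\ge2(1-\delta)\ge1$. By (2), $n'\le3^{m'}$.

Let $A''$ have columns $a_j'+\delta w_j$, where the $w_j$ are independent and uniform in the unit ball of $\|\cdot\|_{A'}$. By Lemma 2.7, $A''$ satisfies $\mathrm{NSP}(s,3\delta)$. Also $\|y\|_{A'}\le2\|y\|_{A''}$ on the range of $A''$. If $\ker A''$ contains a bad vector, then (9) gives a $2s$-sparse $g$ with $\|g\|_1=1$ and

$$\|A''g\|_{A'}\le\zeta:=2(3K\delta)^{1/p}.$$

The $2s$-sparse vectors of unit $\ell_1$ norm contain a $\zeta$-net, in $\ell_1$, of size at most $(n')^{2s}(1+2/\zeta)^{2s}$. Some net point $g_0$ then satisfies $\|A''g_0\|_{A'}\le3\zeta$.

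A fixed $g_0$ has an entry of magnitude at least $1/(2s)$. Condition on all the $w_j$ except the one at that entry. Comparing volumes shows that the last inequality has probability at most $(6s\zeta/\delta)^{m'}$. The probability of a bad kernel vector is thus at most

$$(1+2/\zeta)^{2s}\big(9^s\cdot6s\zeta/\delta\big)^{m'} .$$

Since $p<1$, we have $\zeta/\delta\to0$ as $\delta\to0$. Fix $\delta$ so that the last base is below $1/2$. For large $m'$ the probability is then less than $1$, and (6) completes the proof. $\square$

## 3 The Case of Two Unknown Indices

In this section $s=2$, $R=\|\cdot\|_1-\|\cdot\|_2$, and all signals must be recovered. We again take $t=0$. The theorems of Bi and Tang [4], also contained in [1, Theorems 2.10 and 2.18], read as follows. Local recovery holds if and only if

$$h_1^*\le\sum_{i\ge3}h_i^*\qquad(h\in\ker A). \tag{10}$$

Global recovery holds if and only if (10) holds and

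$$R(h_3^*,h_4^*,\dots)>R(h_1^*,h_2^*)\qquad(0\ne h\in\ker A). \tag{11}$$

We shall use a simple test for (10). It suffices that, for all $i\ne j$, there is a linear functional $f$ with

$$f(a_i)=1,\qquad f(a_j)=0,\qquad|f(a_l)|\le1\ \text{ for all }l. \tag{12}$$

Indeed, $f(Ah)=0$ then gives $|h_i|\le\sum_{l\ne i,j}|h_l|$.

### 3.1 Local Minimization

**Theorem 3.1.** *For local recovery of all signals with $s=2$, $t=0$ and $m\ge2$,*

$$\frac{3^m}{2m+2}\le N(m)\le\frac{3^m-1}2 .$$

*In particular, the capacity is $\log3$ for every fixed $t$.*

*Proof. Upper bound.* Let $i\ne j$ and $Az=a_i+\lambda a_j$. By (10), the kernel vector $h=e_i+\lambda e_j-z$ satisfies

$$|1-z_i|\le h_1^*\le\sum_{l\ne i,j}|z_l| .$$

Thus $\|a_i+\lambda a_j\|_A\ge1$ for every real $\lambda$. The $2n+1$ points $0,\pm a_i$ lie in the unit ball at mutual distance at least $1$. Now apply (2).

*Lower bound.* Choose $w\ge1$ with $\binom mw2^w\ge3^m/(m+1)$. Take as columns the vectors of $\{-1,0,1\}^m$ with exactly $w$ nonzero entries, one from each antipodal pair.

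Let $v,v'$ be distinct columns. The functionals $y\mapsto v_ly_l$, $l\in\operatorname{supp}(v)$, equal $1$ at $v$ and are bounded by $1$ on all columns. Their values at $v'$ lie in $\{-1,0,1\}$. These values are not all $1$ and not all $-1$, since $v'\ne\pm v$ and the two supports have the same size. A convex combination therefore satisfies (12). $\square$

Local $\ell_{1-2}$ recovery thus needs asymptotically $\log2/\log3\approx63\%$ of the rows that BP needs.

### 3.2 Global Minimization

**Theorem 3.2.** *The capacity $C$ of global recovery of all signals with $s=2$ satisfies*

$$\log2<C\le\tfrac12\log(7+\sqrt2)<\log3 .$$

*Proof. Upper bound.* Put $\beta=(2-\sqrt2)/(3-\sqrt2)$, so that $(1-\beta)(2-\sqrt2)=\beta$. We show that the $n^2$ points $a_i+\beta a_j$ are at mutual distance at least $\beta$. For equal first indices this follows from the proof of Theorem 3.1.

For $i\ne i'$, let $Az=a_i+\beta a_j-a_{i'}-\beta a_{j'}$. Then $\beta(e_{j'}-e_j)+z$ is feasible for the signal $e_i-e_{i'}$. Global recovery and the inequality $R(w+z)\le R(w)+\|z\|_1$ give

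$$2-\sqrt2\le\beta(2-\sqrt2)+\|z\|_1 ,$$

so $\|z\|_1\ge\beta$. By (2), $n^2\le(3+2/\beta)^m=(7+\sqrt2)^m$.

*Lower bound.* Let $b=2^{14}$ and $\eta=1/64$. Call $u\in\{\pm1\}^b$ a *letter* if $|\sum_lu_l|\le\eta b=2\sqrt b$. By Chebyshev's inequality there are at least $\frac34\,2^b$ letters. A *word* is a concatenation of $q$ letters whose first coordinate is $+1$. Let $V$ be the matrix whose columns are all the words.

The rows of $A$ are the differences of consecutive rows of $V$ within each of the $q$ blocks, together with four rows of a Vandermonde matrix with distinct nodes. Thus $m=(b-1)q+4$ and $n\ge\frac12(\frac34\,2^b)^q$. As $q\to\infty$,

$$\liminf\frac{\log n}m\ge\log2+\frac{\log(3/2)}{b-1}.$$

Every nonzero kernel vector has at least five nonzero entries. For $h\in\ker A$, the vector $Vh$ is constant on each block. Whenever $Vg$ is constant on each block, averaging over a block gives

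$$\|Vg\|_\infty\le\eta\|g\|_1. \tag{13}$$

*Condition (10).* Let $v,v'$ be distinct words. Consider the functionals $y\mapsto(y_l-y_{l'})/2$, where $l,l'$ lie in one block and $v_l=1$, $v_{l'}=-1$. They are combinations of rows of $A$, equal $1$ at $v$, and are bounded by $1$ on all words.

Every coordinate belongs to such a pair, because no letter is constant. A coordinate where $v'$ differs from $v$ gives a functional that is nonpositive at $v'$. A coordinate where they agree gives one that is nonnegative at $v'$. Both kinds exist, so a convex combination satisfies (12).

*Condition (11).* Let $0\ne h\in\ker A$. Reorder its entries and absorb their signs into the words. Then $Vh=\sum_ih_iv_i$ with $h_1\ge h_2\ge\dots\ge0$, and we normalize $h_1+h_2=1$. Put

$$g=(h_3,h_4,\dots),\qquad\omega=1-\|g\|_1,\qquad\mu=\sum_{i\ge5}h_i>0 .$$

The entries of $g$ are at most $1/2$, and $h_1^2+h_2^2\ge1/2$.

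If $\omega\le0$, then $g/\|g\|_1$ has entries at most $1/2$, and at least three are nonzero. Its squared Euclidean norm is below $1/2$. Hence $R(g)\ge R(g/\|g\|_1)>R(h_1,h_2)$.

Now let $\omega>0$. The vectors $v_1$ and $v_2$ agree in some coordinate, so (13) gives

$$\omega\le\|Vh\|_\infty\le2\eta .$$

We claim that $\mu>9\omega$. Note that $h_3+h_4=1-\omega-\mu$.

- Suppose that $v_1+v_2+v_3+v_4=0$. Subtracting $h_3$ from the first four coefficients leaves $Vh$ unchanged. The new coefficient vector has $\ell_1$ norm $\omega+2\mu$. By (13), $\omega\le\eta(\omega+2\mu)$, so $\mu\ge63\omega/2$.
- Otherwise three of the four vectors agree in some coordinate. Using $2h_2\ge h_3+h_4$, we get
$$2\eta\ge h_2+h_3+h_4-h_1-\mu\ge1-2\omega-3\mu .$$
Hence $\mu\ge(1-6\eta)/3>18\eta\ge9\omega$.

This proves the claim. Since $\|g\|_1<1$, we have $h_i\le1/3$ for $i\ge5$. Therefore

$$\|g\|_2^2\le\frac{h_3+h_4}2+\frac\mu3=\frac12-\frac\omega2-\frac\mu6<h_1^2+h_2^2-2\omega .$$

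Both Euclidean norms are at most $1$, so $\|(h_1,h_2)\|_2-\|g\|_2>\omega$. This is (11). $\square$

**Remark 3.3 (Relation to [1]).** It is noted in [1, Remark 2.3] that local recovery need not imply global recovery. Theorems 3.1 and 3.2 show that for $t=k-2$ the two notions differ by a constant factor in the optimal number of measurements, for all large $n$. The packing step follows the volume argument of Danzer and Grünbaum [14].

## 4 Conclusion

At every fixed sparsity with at least two unknown indices, nonconvex minimization exceeds the capacity of basis pursuit. This holds on all signals for $\ell_p$ with any $p<1$, and for $\ell_{1-2}$ when two indices are unknown. For other admissible penalties, and for $\ell_{1-2}$ with more unknown indices, we proved it on compact sets of profiles, with flat profiles excluded in the global case.

Several questions remain. First, for $s\ge3$ we do not know whether the restrictions in Corollary 2.11 can be removed. Second, capacity is an upper limit. For $s\ge3$ our theorems therefore save a fixed fraction of the rows for infinitely many $n$, and we have not shown this for every large $n$. Third, the argument does not cover $k$ growing like a power of $n$. Finally, the exact capacity of global $\ell_{1-2}$ recovery is open even for $s=2$.

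## References

[1] S. Xie and K. Liang, Recovery of $k$-sparse signals via truncated $\ell_1-\ell_2$ minimization with prior support information, Research Square preprint, 2026, doi:10.21203/rs.3.rs-11258202/v1.

[2] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, New York, 2013.

[3] P. Yin, Y. Lou, Q. He and J. Xin, Minimization of $\ell_{1-2}$ for compressed sensing, *SIAM J. Sci. Comput.*, 37 (2015), A536–A563.

[4] N. Bi and W. Tang, A necessary and sufficient condition for sparse vector recovery via $\ell_1-\ell_2$ minimization, *Appl. Comput. Harmon. Anal.*, 56 (2022), 337–350.

[5] R. Gribonval and M. Nielsen, Highly sparse representations from dictionaries are unique and independent of the sparseness measure, *Appl. Comput. Harmon. Anal.*, 22 (2007), 335–355.

[6] H. Tran and C. Webster, A class of null space conditions for sparse recovery via nonconvex, non-separable minimizations, arXiv:1710.07348.

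[7] Y. Wang and W. Yin, Sparse signal reconstruction via iterative support detection, *SIAM J. Imaging Sci.*, 3 (2010), 462–491.

[8] R. Chartrand and V. Staneva, Restricted isometry properties and nonconvex compressive sensing, *Inverse Problems*, 24 (2008), 035020.

[9] S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, The Gelfand widths of $\ell_p$-balls for $0<p\le1$, *J. Complexity*, 26 (2010), 629–640.

[10] M. Wang, W. Xu and A. Tang, On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$, *IEEE Trans. Inform. Theory*, 57 (2011), 7255–7278.

[11] D. L. Donoho, Neighborly polytopes and sparse solutions of underdetermined linear equations, technical report, Stanford University, 2005.

[12] N. Linial and I. Novik, How neighborly can a centrally symmetric polytope be?, *Discrete Comput. Geom.*, 36 (2006), 273–281.

[13] I. Novik, From acute sets to centrally symmetric 2-neighborly polytopes, *SIAM J. Discrete Math.*, 32 (2018), 1572–1576.

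[14] L. Danzer and B. Grünbaum, Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee, *Math. Z.*, 79 (1962), 95–99.

[15] B. Klartag, On convex perturbations with a bounded isotropic constant, *Geom. Funct. Anal.*, 16 (2006), 1274–1290.

[16] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, Cambridge, 1989.
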